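# One Dirty-Paper Codeword for Two Destinations: Exact Sum Capacity of the Gaussian Interference Channel with a Weak Cognitive Relay and Strong Direct Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interference channel with a cognitive relay (IFC-CR), a third transmitter knows both messages and must help two source-destination pairs with a single signal. We determine the exact sum capacity of the complex Gaussian IFC-CR in a weak interference regime. We assume that the cross and relay gains are nonzero, that the relay lacks the power to cancel both cross links at full source power, and that the direct gains exceed a threshold. The threshold depends only on the other four gains and works for every noise variance at most one, so the result holds up to infinite SNR. It extends to weighted sum rates with nearly equal weights, and we give an explicit threshold for a class of symmetric channels. The optimal relay cancels part of the interference linearly and spends the rest of its power on one dirty-paper codeword, which has Costa's optimal form for both destinations at once. For every channel with nonzero relay gains, the same scheme with time sharing achieves the whole capacity region to within an explicit gap that vanishes as the direct gains grow.

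**Index Terms:** Capacity; Dirty paper coding; Interference channel with a cognitive relay; Outer bound; Weak interference.

## I. Introduction

The IFC-CR adds to the two-user interference channel (IFC) a relay that knows both messages in advance. Rini, Tuninetti, Devroye and Goldsmith [1] asked how such a relay should divide its one signal between the two pairs, and whether superposition and binning are enough to reach capacity. Their capacity results are for strong interference, where both destinations decode everything and the relay need not precode. For weak interference they obtained an outer bound but no matching scheme.

We answer both questions for the sum rate of Gaussian channels with strong direct links and a relay too weak to cancel the interference. The relay does not have to divide its precoding power at all. One codeword of power $v$ gives each destination the full dirty-paper gain of that power. The scheme uses the common binned codeword introduced in [1], and no code does better.

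### A. Past Work

Achievable regions for the IFC-CR were given in [2], [3], [4] and unified in [1]. Generic Gaussian channels have two degrees of freedom [3]. The channel without cross links was studied in [5]. Dytso et al. [6] found the capacity of the symmetric Gaussian channel to within a constant gap in several regimes. We know of no earlier exact sum capacity result for a fully connected Gaussian IFC-CR in weak interference.

The closest converses are the "noisy interference" theorems for the IFC [7], [8], [9], whose range Tan and Jafar recently enlarged [10]. Tian and Yener [11] adapted the method to a causal relay with unlimited power. We borrow from [7]–[9] the idea of a genie that is useless for Gaussian inputs. In those proofs the disturbance at a destination is an independent codeword plus Gaussian noise. Here it also contains an arbitrary function of both messages.

Our scheme is related to work on channels with an i.i.d. Gaussian state. Combining Costa's code [12] with partial cancellation, and the resulting single-destination rate, appear in [13]. Helpers that use a single bin were studied in [14], [15], and a helper shared by two destinations in [16]. In the IFC-CR the state is a codeword, whose distribution the code designer can adapt to the relay. The converse must show that such adaptation gains nothing.

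### B. Paper Main Contributions

1. **Outer bounds.** We give two conditions under which a stationary point of a Gaussian rate expression bounds every code. One is explicit and requires aligned phases. The other allows arbitrary phases and requires large direct gains.
2. **Inner bound.** We show that one auxiliary codeword can be Costa-optimal for both destinations, even when their noise levels differ.
3. **Capacity.**
   - a) **Exact sum capacity** for fully connected channels whose relay cannot cancel both cross links and whose direct gains exceed a threshold, uniformly over noise variances at most one.
   - b) **An explicit threshold** for a class of symmetric channels.
   - c) **The whole capacity region to within a gap** that vanishes as the direct gains grow, whenever the relay gains are nonzero.

### C. Paper Organization

Section II defines the model. Sections III and IV give the outer and inner bounds, and Section V combines them. Section VI gives numerical examples and Section VII concludes. The longer proofs are in the appendices.

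## II. Channel Model

Throughout, $k\in\{1,2\}$ and $j=3-k$. Logarithms are natural, and Gaussian variables are centered and proper complex unless stated otherwise.

The messages $W_1,W_2$ are independent and uniform. Source $k$ sends $X_k^n(W_k)$ and the relay sends $X_c^n(W_1,W_2)$, each with average power at most one. Destination $k$ decodes $W_k$ from
$$h_{kk}X_k+h_{kj}X_j+h_{kc}X_c+\text{noise},$$
where the gains are complex and the noise is white Gaussian with variance $\sigma^2>0$. The capacity region $\mathcal C$ is defined with vanishing average error probability.

We assume $h_{1c}h_{2c}\ne0$ and divide output $k$ by $h_{kc}$, which gives
$$Y_k=d_kX_k+s_jX_j+X_c+Z_k,\tag{1}$$
$$d_k=\frac{h_{kk}}{h_{kc}},\qquad s_j=\frac{h_{kj}}{h_{kc}},\qquad \operatorname{Var}Z_k=\sigma_k^2=\frac{\sigma^2}{|h_{kc}|^2}.$$
At full source power, the relay can afford the cancelling signal $-s_1X_1-s_2X_2$ exactly when $|s_1|^2+|s_2|^2\le1$.

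An *operating point* is a tuple $\omega=(p_1,p_2,u_1,u_2,v)$ with $p_k\in[0,1]$, $u_k\in\mathbb C$, $v\ge0$ and $|u_1|^2+|u_2|^2+v\le1$. It describes the Gaussian input
$$X_k=\sqrt{p_k}\,\bar X_k,\qquad X_c=u_1\bar X_1+u_2\bar X_2+V,\tag{2}$$
where $\bar X_1,\bar X_2,V$ are independent with variances $1,1,v$. Define
$$a_k=d_k\sqrt{p_k}+u_k,\qquad b_k=s_k\sqrt{p_k}+u_k,$$
$$T_k=v+\sigma_k^2,\qquad w_k=T_k+|b_j|^2,\qquad r_k=b_k/T_j .$$
Then $Y_k=a_k\bar X_k+b_j\bar X_j+V+Z_k$. The rates of interest are
$$F_k(\omega)=\log\Big(1+\frac{|a_k|^2}{w_k}\Big)+\log\Big(1+\frac{v}{\sigma_k^2}\Big).\tag{3}$$
The first term treats $V$ and the residual interference as noise. The second is a dirty-paper rate, and the same power $v$ appears in it for both users.

Let $\mathcal K$ be the convex set of covariance matrices of $(X_1,X_2,X_c)$ with diagonal entries at most one and $X_1,X_2$ uncorrelated. If $p_1p_2>0$, then $F_k$ is a smooth function of the covariance near the covariance $K(\omega)$ of (2).

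For weights $\mu=(\mu_1,\mu_2)$, call $\omega$ *$\mu$-stationary* if $p_1p_2>0$ and the derivative of $\mu_1F_1+\mu_2F_2$ at $K(\omega)$ toward every $K\in\mathcal K$ is nonpositive. Every maximizer with $p_1p_2>0$ is $\mu$-stationary.

## III. Outer Bounds

**Theorem III.1. Outer bound for aligned phases.** *Let $\omega$ be $(1,1)$-stationary. Suppose that $a_1b_1^*$ and $a_2b_2^*$ are real and positive, and that*
$$\frac{|b_1|}{|a_1|}\,w_1+\frac{|b_2|}{|a_2|}\,w_2\le\min\{T_1,T_2\}.\tag{4}$$
*Then every $(R_1,R_2)\in\mathcal C$ satisfies $R_1+R_2\le F_1(\omega)+F_2(\omega)$.*

*Proof:* See Appendices A and B. ∎

**Theorem III.2. Outer bound for arbitrary phases.** *For every $L\ge1$ there are $a_*<\infty$ and $\delta>0$ with the following property. Let $\mu\in[1,1+\delta]^2$, and let $\omega$ be $\mu$-stationary with*
$$|b_k|,\ T_k\in[1/L,L],\qquad |a_k|\ge a_*,\qquad k=1,2.$$
*Then every $(R_1,R_2)\in\mathcal C$ satisfies $\mu_1R_1+\mu_2R_2\le\mu_1F_1(\omega)+\mu_2F_2(\omega)$.*

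*Proof:* See Appendices A and C. ∎

*Remark III.3.* For a silent relay, full source powers and $\sigma_1=\sigma_2$, (4) is the noisy interference condition of [7]–[9]. With fixed nonzero cross gains, that condition fails as $\sigma\to0$. In (4) the noise variance is replaced by $v+\sigma_k^2$, so the condition can hold at arbitrarily high SNR.

## IV. Inner Bounds

**Theorem IV.1. One dirty-paper codeword for both destinations.** *For an operating point with $v>0$, let*
$$U=V+v\,(r_1\bar X_1+r_2\bar X_2).$$
*The rates $R_k=\min\{F_k(\omega),\,I(\bar X_k;Y_k,U)\}$ are achievable. In particular, $(F_1(\omega),F_2(\omega))$ is achievable if*
$$\Big|r_ka_k^*+\frac{w_k}{T_k}\Big|^2\le\big(|r_1|^2+|r_2|^2\big)\big(|a_k|^2+w_k\big),\qquad k=1,2.\tag{5}$$
*For $v=0$, the pair $(F_1(\omega),F_2(\omega))$ is always achievable.*

*Proof:* For $v=0$, treat interference as noise. For $v>0$ we use the scheme of [1, Thm. IV.1] with $U_{0\rm cb}=U$ as the only auxiliary variable, carrying no message.

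Draw independent Gaussian codebooks for $\bar X_1,\bar X_2,U$ of rates $R_1,R_2,R_0$, with $R_0$ just above $I(U;\bar X_1,\bar X_2)$. Call sequences typical if their empirical covariance is close to the nominal one. The relay selects the first $U$-codeword typical with the two source codewords and sends
$$u_1\bar X_1+u_2\bar X_2+U-v(r_1\bar X_1+r_2\bar X_2).$$
It sends zero if no codeword is typical, which has vanishing probability. An arbitrarily small rescaling enforces the power constraints.

Destination $k$ looks for a message whose codeword is typical with $Y_k^n$ and some $U$-codeword. A wrong message paired with the selected $U$-codeword is excluded if $R_k<I(\bar X_k;Y_k,U)$. A wrong message paired with another $U$-codeword is excluded if
$$R_k+R_0<I(\bar X_k,U;Y_k)+I(\bar X_k;U).$$
Indeed, given the transmitted codewords and the selected index, the other $U$-codewords are independent of $Y_k^n$ and, for large $n$, have at most twice their original density. (If $I(U;\bar X_1,\bar X_2)=0$, the relay always uses the first codeword.)

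Eliminating $R_0$ gives
$$R_k<I(\bar X_k;Y_k)+\big[I(U;Y_k|\bar X_k)-I(U;\bar X_j|\bar X_k)\big].$$
Given $\bar X_k$, and up to known terms,
$$Y_k=V+b_j\bar X_j+Z_k,\qquad U=V+\frac{v}{v+\sigma_k^2}\,b_j\bar X_j .$$
This is Costa's choice [12] for each $k$, so the bracket equals $\log(1+v/\sigma_k^2)$ and the bound is $F_k$.

Finally, $I(\bar X_k;Y_k,U)-F_k=I(U;\bar X_1,\bar X_2)-I(U;Y_k)$. This is nonnegative exactly when $\operatorname{Var}(U|Y_k)\ge v$, which is (5). ∎

*Remark IV.2.* Destination 1 prescribes only the coefficient of $\bar X_2$ in $U$, because it decodes $\bar X_1$ jointly with $U$. Destination 2 prescribes only the coefficient of $\bar X_1$. The two requirements never conflict.

## V. Capacity in Weak Interference

**Theorem V.1. Exact sum capacity.** *Fix nonzero complex gains $h_{12},h_{21},h_{1c},h_{2c}$ with*
$$\Big|\frac{h_{21}}{h_{2c}}\Big|^2+\Big|\frac{h_{12}}{h_{1c}}\Big|^2>1.\tag{6}$$
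*There are $h_*<\infty$ and $\delta>0$, depending only on these four gains, such that for all $|h_{11}|,|h_{22}|\ge h_*$, all $\sigma\in(0,1]$ and all $\mu\in[1,1+\delta]^2$,*
$$\max_{(R_1,R_2)\in\mathcal C}(\mu_1R_1+\mu_2R_2)=\max_\omega\sum_{k=1}^2\mu_k\left[\log\Big(1+\frac{|a_k|^2}{w_k}\Big)+\log\Big(1+\frac v{\sigma_k^2}\Big)\right].\tag{7}$$
*The scheme of Theorem IV.1 attains the maximum.*

*Proof:* Appendix D shows that a maximizing $\omega$ satisfies (5) and the hypotheses of Theorem III.2. ∎

The proof does not give a numerical value for $h_*$. For symmetric channels, Theorem III.1 does.

**Corollary V.2. Symmetric channels.** *In (1), let $d_1=d_2=d$ and $s_1=s_2=s$ be real, and let $\sigma_1=\sigma_2=\sigma_0$. If*
$$s\ge1,\qquad d\ge10s^3,\qquad 0<\sigma_0\le s,$$
*then the sum capacity is*
$$2\max_{-1/\sqrt2\le u\le1/\sqrt2}\ \log\frac{\big(d^2+s^2+1+\sigma_0^2+2u(d+s)\big)\big(1+\sigma_0^2-2u^2\big)}{\sigma_0^2\big(1+\sigma_0^2+s^2+2su-u^2\big)}.\tag{8}$$

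*Proof:* See Appendix E. ∎

The condition $\sigma_0\le s$ says only that the interference is at least as strong as the noise. The next result covers the rest of the boundary and does not need (6).

**Theorem V.3. Capacity region to within a vanishing gap.** *For a channel (1), let*
$$\Lambda=\max\{1,|s_1|^2+|s_2|^2\},\qquad \varepsilon=\max_k\frac{\sqrt{\Lambda(4\Lambda+\sigma_k^2)}}{|d_k|},$$
*and assume $\varepsilon<2$. Put $g=2\log\frac{1+\varepsilon}{1-\varepsilon/2}$. If $(R_1,R_2)\in\mathcal C$, then $([R_1-g]^+,[R_2-g]^+)$ is achievable by time sharing, with power control, among the schemes of Theorem IV.1.*

*Proof:* See Appendix F. ∎

## VI. Numerical Evaluations

The table evaluates (8) for $\sigma_0^2=0.01$, in bits per channel use. It also lists the sum rates of two simpler schemes. In linear cancellation, the sources reduce their powers to $1/(2s^2)$ so that the relay can send $-s(X_1+X_2)$. In the other scheme the relay is silent and interference is treated as noise.

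| $s$ | $d$ | optimal $u$ | optimal $v$ | sum capacity | linear cancellation | silent relay |
|---|---|---|---|---|---|---|
| 1 | 10 | −0.444 | 0.61 | 25.17 | 23.97 | 13.29 |
| 4 | 640 | −0.125 | 0.97 | 42.51 | 40.54 | 29.29 |

In both cases most of the relay power goes to the shared dirty-paper codeword.

## VII. Conclusion and Future Work

For a fully connected Gaussian IFC-CR satisfying (6), with sufficiently strong direct links and $\sigma\le1$, the coding techniques of [1] achieve the sum capacity exactly. It remains to find the exact boundary for weights far from equal, where we have only the gap of Theorem V.3, and a sharp threshold for arbitrary phases.

## Appendix A: Comparing a Code with a Gaussian Input

### Setup

Fix a $\mu$-stationary $\omega$ and a code of length $n$. Subtract the means of the inputs, which the destinations can add back. The time-averaged input covariance $K$ then lies in $\mathcal K$.

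Use (2) to *define* the $n$-vectors $\bar X_1,\bar X_2,V$ from the code. In Appendices A–C we drop the bars. Thus $X_1,X_2$ are independent, while $V$ may depend on both messages in any way. Put
$$N_k=V+Z_k,\qquad M_k=b_kX_k+N_j,\qquad C_k=(M_k,X_j).$$
Then $Y_k=a_kX_k+M_j$, and $C_k$ is equivalent to $(Y_j,X_j)$.

We compare the law $P$ of the code with a reference law $\gamma$, under which $X_1,X_2,V$ are independent white Gaussian vectors with variances $1,1,v$. Under both laws, $Z_1,Z_2$ and all vectors named $G$ or $G'$ are white Gaussian and independent of each other and of the inputs.

A *signal* is a linear combination of these vectors with scalar coefficients. Variances and correlations of signals are per component and refer to $\gamma$. For lists of signals, define
$$q(A|C)=-\mathbb E_P\log\gamma(A|C),\qquad D(A|C)=q(A|C)-h(A|C),$$
$$\tilde I(A;B|C)=I(A;B|C)-q(A|C)+q(A|B,C),$$
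where $h$ and $I$ refer to $P$. Thus $D(A|C)\ge0$ is the conditional divergence of $P$ from $\gamma$.

Every list below is nondegenerate under $\gamma$. Every divergence is finite, because its first argument contains Gaussian noise that the conditioning does not reveal. Both $D$ and $\tilde I$ obey chain rules, and for such first arguments
$$\tilde I(A;B|C)=D(A|B,C)-D(A|C).\tag{9}$$
If $A$ and $B$ are $\gamma$-independent given $C$, then $\tilde I(A;B|C)=I(A;B|C)\ge0$.

We use four facts.

**(P1)** If $B'-B$ is $\gamma$-independent of $(B,C)$, then
$$D(B')\le D(B,B')\le D(B)+D(B'|B,C)\le D(B)+D(B,B'|C).$$
This follows from the chain rule and (9). It remains true when every term is also conditioned on a part of $C$.

**(P2)** Suppose that, up to linear functions of $C$, the list $A$ equals $H\xi$ plus Gaussian noise of covariance $\Sigma$ independent of $(\xi,C)$. For fixed $\xi$ and $C$, $D(A|C)$ is a nondecreasing function of the *information matrix* $H^\dagger\Sigma^{-1}H$. This is data processing. For scalar $\xi$ we call this matrix the SNR.

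**(P3)** If $G$ has covariance $\lambda\operatorname{Cov}(A|C)$, then $D(A+G|C)\le D(A|C)/(1+\lambda)$. This is the decay of divergence along the Ornstein–Uhlenbeck semigroup, given by the Gaussian logarithmic Sobolev inequality [17].

**(P4)** If the signals $A,A'$ are independent under both laws, then $D(A+A')\le\max\{D(A),D(A')\}$. This follows from the Shannon–Stam inequality [18],
$$h(\sqrt\lambda\,A+\sqrt{1-\lambda}\,A')\ge\lambda h(A)+(1-\lambda)h(A'),$$
applied to the normalized signals, since second moments of independent centered vectors add.

### Two lemmas

**Lemma A.1.** *If every code satisfies*
$$\Delta_\mu:=\sum_k\big[\mu_kD(Y_k)+\mu_j\tilde I(X_k;C_k)\big]\ge0,$$
*then $\mu_1R_1+\mu_2R_2\le\mu_1F_1(\omega)+\mu_2F_2(\omega)$ on $\mathcal C$.*

*Proof:* Independence of the messages and data processing give
$$h(Y_k|W_k)=h(Z_k)+I(W_j;Y_k,W_k)\ge h(Z_k)+I(X_j;C_j).$$
By Fano's inequality,
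$$nR_k\le h(Y_k)-h(Z_k)-I(X_j;C_j)+o(n).\tag{10}$$
For an i.i.d. Gaussian input, the right side without $o(n)$ is $nF_k$. It is a constant plus a signed sum of terms $n\log\det(\pi e\Sigma_A)$, where $\Sigma_A$ is the covariance of one of the lists $Y_k$, $X_j$, $C_j$, $(X_j,C_j)$. Each $\Sigma_A$ is affine in $K$.

For the code,
$$q(A)/n=\log\det(\pi\Sigma_A^\gamma)+\operatorname{tr}\big((\Sigma_A^\gamma)^{-1}\Sigma_A\big).$$
This is the first-order expansion of $\log\det(\pi e\Sigma_A)$ at $K(\omega)$. Writing $F_\mu=\mu_1F_1+\mu_2F_2$, the weighted sum of (10) therefore reads
$$\mu_1R_1+\mu_2R_2\le F_\mu(\omega)+\big\langle\nabla F_\mu,\,K-K(\omega)\big\rangle-\Delta_\mu/n+o(1).$$
The inner product is nonpositive by stationarity. ∎

We measure how far the posterior of an interfering codeword is from Gaussian by
$$\Pi_k(\rho)=D(\sqrt\rho\,X_k+G\,|\,C_k),\quad \operatorname{Var}G=1,\qquad \Pi=\Pi_1+\Pi_2 .$$
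These functions are nondecreasing in $\rho$. Our genie signal contains the relay's signal $V$. For $0<t<T_j/|b_k|^2$, let
$$S_k(t)=X_k+\eta V+G,\qquad \eta=t\,r_k^*,\qquad \operatorname{Var}G=t-|\eta|^2v .$$

**Lemma A.2.** $\ \tilde I(X_k;C_k)\ge\Pi_k\big(1/t-|b_k|^2/T_j\big)-D(S_k(t))$.

*Proof:* Take $k=1$, and note that $\eta b_1=t|b_1|^2/T_2\in(0,1)$. Under each law, $S_1(t)$ has the same distribution as
$$S=X_1+\eta N_2+G,\qquad \operatorname{Var}G=t(1-\eta b_1).$$
The signal $M_1-b_1S=(1-\eta b_1)N_2-b_1G$ is uncorrelated with $S$, $X_1$ and $X_2$. Hence $X_1$ and $C_1$ are $\gamma$-independent given $S$, and $\tilde I(X_1;C_1|S)\ge0$.

The pair $(C_1,X_1)$ determines $N_2$, so $D(S|C_1,X_1)=0$. By (9), $\tilde I(S;C_1|X_1)\le0$. The chain rule now gives
$$\tilde I(X_1;C_1)=\tilde I(S;C_1)+\tilde I(X_1;C_1|S)-\tilde I(S;C_1|X_1)\ge D(S|C_1)-D(S).$$
Finally, $S-\eta M_1=(1-\eta b_1)X_1+G$ observes $X_1$ with SNR $(1-\eta b_1)/t=1/t-|b_1|^2/T_2$. ∎

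## Appendix B: Proof of Theorem III.1

Put $x_k=|b_k|w_k/|a_k|>0$. Condition (4) says $x_1+x_2\le\min\{T_1,T_2\}$. Choose
$$t_k=\frac{T_jx_k}{T_k|b_k|^2}<\frac{T_j}{|b_k|^2}.$$
Lemma A.2 gives
$$\tilde I(X_k;C_k)\ge\Pi_k\Big(\frac{|b_k|^2}{T_j}\cdot\frac{T_k-x_k}{x_k}\Big)-D(S_k(t_k)).\tag{11}$$

Take $k=1$. Phase alignment gives $\eta=w_1/(a_1T_1)$. Realize $S_1(t_1)$ in a second way, as
$$S=X_1+\eta N_1+G,\qquad \operatorname{Var}G=t_1-|\eta|^2T_1=\frac{x_1(T_2-x_1)}{T_1|b_1|^2}>0 .$$
Since $\eta T_1=w_1/a_1$, the signal $S-Y_1/a_1=\eta N_1+G-M_2/a_1$ is uncorrelated with $M_2$ and $X_1$. By (P1),
$$D(S)\le D(Y_1)+D(S|C_2).$$
Given $C_2$, $S$ is equivalent to $S-X_1-\eta M_2=-\eta b_2X_2+G$. Computing this SNR, and arguing likewise for $k=2$,
$$D(S_k(t_k))\le D(Y_k)+\Pi_j\Big(\frac{|b_j|^2}{T_k}\cdot\frac{x_k}{T_j-x_k}\Big).\tag{12}$$
Combining (11) and (12),
$$\Delta_{(1,1)}\ge\sum_k\left[\Pi_k\Big(\frac{|b_k|^2}{T_j}\cdot\frac{T_k-x_k}{x_k}\Big)-\Pi_k\Big(\frac{|b_k|^2}{T_j}\cdot\frac{x_j}{T_k-x_j}\Big)\right].$$
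The first argument is at least the second exactly when $x_1+x_2\le T_k$. So $\Delta_{(1,1)}\ge0$, and Lemma A.1 applies. ∎

## Appendix C: Proof of Theorem III.2

Without phase alignment, passing from $Y_k$ to $S_k(t)$ costs a divergence that is not of the form $\Pi_j$. We use the independence of the sources to bound it by a small multiple of $\Pi$.

Constants, including those in $O(\cdot)$, depend only on $L$ unless stated otherwise. None depends on $n$ or on the code. Every statement also holds with the users exchanged.

**Step 1: from the output to the genie.** Let
$$\Psi_1(\epsilon)=D(\sqrt\epsilon\,X_2+G,\ \sqrt\epsilon\,V+G'\,|\,X_1),\qquad \operatorname{Var}G=\operatorname{Var}G'=1 .$$
We claim that for small $t$ and complex $\zeta$ with $|\zeta|\le t$,
$$D(S_1(t))\le D(X_1+\zeta M_2+G)+\Psi_1(c_1t),\qquad \operatorname{Var}G=t/4.\tag{13}$$
Take $\operatorname{Var}G'=t/4$ and put
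$$B=X_1+\zeta M_2+G,\qquad B'=X_1+\eta V+(1+\lambda)G+G',$$
where $\lambda=4(|\zeta|^2w_1-\eta\zeta^*v)/t=O(t)$. This choice makes $B'-B$ uncorrelated with $B$ and $X_1$.

For small $t$, the Gaussian noise in $B'$ has variance $(|1+\lambda|^2+1)t/4\le t-|\eta|^2v$. By (P2) and (P1),
$$D(S_1(t))\le D(B')\le D(B)+D(B,B'|X_1).$$
Given $X_1$, the pair $(B,B')$ observes $(X_2,V)$ with coefficients $O(t)$, in noise whose covariance is at least a constant times $tI$. Its information matrix is at most $c_1tI$, which proves (13).

**Step 2: exchanging a source for the relay.** Put $E_k=X_k/r_k^*$ and $\xi_k=E_k-N_j$. Since $b_k^*/r_k^*=T_j$, the signal $\xi_k$ is $\gamma$-independent of $C_k$.

For $A=\alpha_1E_1+\alpha_2E_2+\alpha_0V$ and $\tau>\operatorname{Var}A$, let $f(A,\tau)=D(A+G)$, where $\operatorname{Var}(A+G)=\tau$. By (P3),
$$f(A,\tau')\le(\tau/\tau')f(A,\tau)\qquad\text{for }\tau'\ge\tau.\tag{14}$$

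Suppose that $|\alpha_i|\le1$, $z\ne0$, and $\tau-\operatorname{Var}(A+\alpha_0Z_j)\ge g_0>0$. We call the last inequality the *margin condition*. We claim that
$$f\big(A+z(E_k-V),\ \tau+\kappa|z|^2\big)\le f(A,\tau)+\Pi_k(\rho),\tag{15}$$
where $\kappa$ and $\rho$ depend only on $L$ and $g_0$.

To prove this, set
$$B=A+\alpha_0Z_j+G,\qquad B'=B+z(\xi_k+\lambda G+G'),$$
with $\operatorname{Var}B=\tau$, $\operatorname{Var}G'=1$ and $\lambda=-\operatorname{Cov}(\xi_k,B)/\operatorname{Var}G$. Then $B'-B$ is $\gamma$-independent of $(B,C_k)$.

The covariance $\operatorname{Cov}(\xi_k,B)$ is bounded independently of $\tau$, and $\operatorname{Var}G\ge g_0$. Hence $|\lambda|$ is bounded and $\operatorname{Var}(\xi_k+\lambda G+G')\le\kappa$. So $B'$ equals $A+z(E_k-V)$ plus independent Gaussian noise, and $\operatorname{Var}B'\le\tau+\kappa|z|^2$.

Given $C_k$, substitute $N_j=M_k-b_kX_k$. Then $B$ and $(B'-B)/z-\lambda B$ observe $X_k$ with bounded coefficients, in the independent noises $G$ and $G'$. Therefore $D(B,B'|C_k)\le\Pi_k(\rho)$ for a bounded $\rho$, and (P1) gives (15).

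**Step 3: a contraction.** For $\theta\in(0,1)$, start from $A=(1-\theta)E_1+\theta E_2$. Apply (15) twice, first adding $\theta(E_1-V)$ and then $-\theta(E_2-V)$. The result is $E_1$.

The sources are independent, so (P4) bounds $f(A,\tau)$. For $\tau=(1-\theta)^2\tau_1+\theta^2\tau_2$ with $\tau_k>\operatorname{Var}E_k$, we obtain
$$f(E_1,\tau+2\kappa\theta^2)\le\max\{f(E_1,\tau_1),f(E_2,\tau_2)\}+\Pi(\rho),\tag{16}$$
provided the margin condition holds in both applications.

Take $\theta=1/2$, $g_0=1$ and $\tau_1=\tau_2=2\tau$. Choose $\tau\ge3\kappa/2$ large enough for the margin conditions. Write $\tau_0=\tau+\kappa/2$, and call the resulting SNR $\rho_0$. By (14), (16) and symmetry,
$$\max_kf(E_k,\tau_0)\le\tfrac23\max_kf(E_k,\tau_0)+\Pi(\rho_0).$$
Therefore
$$f(E_k,\tau_0)\le3\Pi(\rho_0),\qquad k=1,2.\tag{17}$$

**Step 4: bounding $\Psi_1$.** Use the construction of Step 2 with $A=E_2$, $k=2$, $z=-1$ and $\tau=\tau_0$. The margin condition holds with $g_0=1$ if $\tau_0$ was chosen large enough. Then $B$ is a noisy copy of $E_2$ and $B'$ is a noisy copy of $V$.

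The list $C_2$ contains $X_1$, and $B$ is independent of $X_1$ under both laws. The conditional form of (P1) and (17) give
$$D(B,B'|X_1)\le D(B)+\Pi_2(\rho_0)\le4\Pi(\rho_0).$$
The noise in $(B,B')$ has bounded covariance, so its information matrix for $(X_2,V)$ is at least $\epsilon_0I$ for some $\epsilon_0>0$. Thus $\Psi_1(\epsilon_0)\le4\Pi(\rho_0)$.

Since $v\le1$, (P2) and (P3) give $\Psi_1(\epsilon)\le\epsilon(1+1/\epsilon_0)\Psi_1(\epsilon_0)$ for $\epsilon\le\epsilon_0/(1+\epsilon_0)$. We can therefore fix $t_0\in(0,L^{-3})$ such that (13) holds for all $t\le t_0$, with
$$\Psi_1(c_1t)\le\Pi(\rho_0)/4.\tag{18}$$

**Step 5: a bound for unequal weights.** Let $\tau_*=(1+t_0/4)\operatorname{Var}E_1$. Then $f(E_1,\tau_*)=D(X_1+G)$ with $\operatorname{Var}G=t_0/4$. Use (16) with $\tau_1=\tau_*/(1-\theta)$ and $\tau_2=\tau_0$.

As $\theta\to0$, both margins tend to $(t_0/4)\operatorname{Var}E_1$, uniformly in the parameters. So a fixed $g_0$ works for all small $\theta$. Also
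$$\tau+2\kappa\theta^2=(1-\theta)\tau_*+O(\theta^2)\le\tau_*$$
for small $\theta$. Fix such a $\theta$. By (14), (16) and (17), for some $\rho_1\ge\rho_0$,
$$f(E_1,\tau_*)\le\max\{(1-\theta)f(E_1,\tau_*),\,3\Pi(\rho_1)\}+\Pi(\rho_1).$$
Hence $f(E_1,\tau_*)\le\max\{4,1/\theta\}\,\Pi(\rho_1)$. Lemma A.2, (13) with $\zeta=0$, and (18) now give
$$\tilde I(X_k;C_k)\ge-D(S_k(t_0))\ge-c_2\Pi(\rho_1).\tag{19}$$

**Step 6: conclusion.** Choose $t\le t_0$ with $1/t\ge\rho_1+L^3$, and put $a_*=1/t$. Apply (13) with $\zeta=1/a_k$. Its first term is at most $D(Y_k)$ by data processing. With (18) and Lemma A.2,
$$D(Y_k)+\tilde I(X_k;C_k)\ge\Pi_k(\rho_1)-\Pi(\rho_1)/4 .$$
Summing over $k$ gives $\Delta_{(1,1)}\ge\Pi(\rho_1)/2$. For $\mu\in[1,1+\delta]^2$, (19) and $D(Y_k)\ge0$ then give
$$\Delta_\mu\ge(1/2-2c_2\delta)\,\Pi(\rho_1).$$
Take $\delta=1/(4c_2)$ and apply Lemma A.1. ∎

## Appendix D: Proof of Theorem V.1

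Suppose the theorem is false. Then (7) fails along a sequence of channels and weights with $|d_1|,|d_2|\to\infty$ and $\mu\to(1,1)$. Let $\omega_m$ maximize the right side of (7). Passing to a subsequence, assume $\sigma\to\sigma_\infty\in[0,1]$ and $\omega_m\to\omega$.

It suffices to show that $p_k$, $T_k$ and $b_k$ are all nonzero at $(\sigma_\infty,\omega)$. In that case $|a_k|\to\infty$, and Theorem III.2 applies to $\omega_m$ for all large $m$ with a single $L$. Condition (5) also holds for large $m$, because its right side minus its left side is $|r_j|^2|a_k|^2+O(|a_k|)$. So (7) holds for large $m$, a contradiction.

Define
$$\phi_\sigma(\omega)=p_1p_2\,\frac{T_1}{w_1}\,\frac{T_2}{w_2}\le p_1p_2 .$$
Uniformly over operating points, $e^{F_k}\sigma_k^2/|d_k|^2=p_kT_k/w_k+o(1)$. Since $\mu\to(1,1)$, the point $\omega_m$ maximizes $\phi_\sigma$ up to $o(1)$. Hence
$$\liminf_m\phi_\sigma(\omega_m)\ge\phi_{\sigma_\infty}(\omega')\quad\text{for every }\omega'\text{ with }v'>0.\tag{20}$$
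In particular $p_1p_2>0$ at $\omega$.

*The $T_k$ are nonzero.* Otherwise $\sigma_\infty=v=0$, and (20) forces $b_1=b_2=0$. Put $y_k=|s_k|^2p_k=|u_k|^2>0$ and $y=y_1+y_2\le1$. By (6), one source is below full power, say $p_2<1$.

Choose $\nu$ with $y/y_2<\nu<2y/y_2-1$. For small $\epsilon>0$, define $\omega'$ by
$$p_1'=p_1,\quad p_2'=(1+\nu\epsilon)p_2,\quad u_k'=-(1-\epsilon)s_k\sqrt{p_k'},\quad v'=y_2\epsilon .$$
Its relay power is $y+\epsilon(\nu y_2+y_2-2y)+O(\epsilon^2)\le1$, so it is feasible. Moreover,
$$\phi_0(\omega')=p_1p_2\big(1+\epsilon(\nu-y/y_2)+O(\epsilon^2)\big)>p_1p_2 .$$
This contradicts (20).

*The $b_k$ are nonzero.* We now know that $\phi$ is continuous near $(\sigma_\infty,\omega)$. By (20), $\omega$ is a local maximizer of $\phi_{\sigma_\infty}$. Suppose $b_1=0$.

If $p_1<1$, raising $p_1$ would increase $\phi$ to first order, since $T_2/w_2$ changes only to second order. So $p_1=1$ and $u_1=-s_1\ne0$. Now replace $u_1$ by $(1-\epsilon)u_1$ and add the freed power to $v$. This changes $T_2/w_2$ by $O(\epsilon^2)$, and it increases $T_1/w_1$ to first order unless $b_2=0$.

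So $b_2=0$, and as before $u_2=-s_2$. Then $|u_1|^2+|u_2|^2>1$ by (6), which is infeasible. The case $b_2=0$ is symmetric. ∎

## Appendix E: Proof of Corollary V.2

Let $u$ attain (8), and take $p_k=1$, $u_k=u$, $v=1-2u^2$. Dropping user indices, $a=d+u$ and $b=s+u$ satisfy
$$a\ge9.29s^3,\qquad 0<b\le1.71s .$$
The value of (8) is $2F$, with $F=\log\big((a^2+w)T/(\sigma_0^2w)\big)$. The output variance $a^2+w=d^2+s^2+1+\sigma_0^2+2u(d+s)$ increases with $u$.

*Stationarity.* The function $F_1+F_2$ is invariant under exchanging the users and under conjugation. It therefore suffices to test real symmetric variations of $(p,u,v)$.

At $p=1$, $F$ increases with $v$, so our $(u,v)$ is optimal. It remains to check that $\partial F/\partial p\ge0$, which is equivalent to $dw\ge sab$.

- If $u\ge0$, this follows from $w\ge b^2$ and $db\ge sa$.
- If $u<0$, optimality of $u$ forces $b^2/T$ to have positive derivative along $v=1-2u^2$. That is, $T+2ub>0$. Then $w-sb=T+ub>0$, and $d>a$.

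*Condition (4).* Comparing with $u=0$ gives $w/T\le(1+s^2)(1+2/d)\le2.4s^2$. Hence $2bw/T\le8.21s^3\le a$.

*Condition (5).* Here it reads $(ab-w)^2\ge2wT$. Since $T\le w$, it suffices that $a\ge(1+\sqrt2)w/b$. From $\sigma_0\le s$ we get $w\le2sb+1-u^2$. As $b\ge1+u$,
$$w/b\le2s+1-u\le3.71s,$$
so $(1+\sqrt2)w/b<9s\le a$.

Theorems III.1 and IV.1 now give (8). ∎

## Appendix F: Proof of Theorem V.3

Here $X_k$ again denotes the channel input. Let $\Omega$ be the set of tuples $\omega$ with $p_k>0$, $v\ge0$ and $u_k=-\beta_ks_k\sqrt{p_k}$ for some $\beta_k\in[0,1]$. No power constraint is imposed on $\Omega$. Define
$$\Phi_k(\omega)=\log\frac{|d_k|^2p_kT_k}{\sigma_k^2w_k}.$$

**Achievability.** On $\Omega$ we have $|u_k|+|b_k|=|s_k|\sqrt{p_k}$. Also $|s_k|\le\varepsilon|d_k|/2$. So both $|a_k|$ and $|a_k-vr_k|$ are at least $(1-\varepsilon/2)|d_k|\sqrt{p_k}$. Furthermore,
$$Y_k-U=(a_k-vr_k)\bar X_k+(\sigma_k^2/T_k)\,b_j\bar X_j+Z_k,$$
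and the last two terms have total variance at most $\sigma_k^2w_k/T_k$. Using the powers of $\omega$, Theorem IV.1 therefore achieves rates at least
$$\Phi_k(\omega)+2\log(1-\varepsilon/2).\tag{21}$$

**Smoothing a code.** Let $G_1,G_2$ be independent white Gaussian vectors of variance $t=\varepsilon/\Lambda$. Put
$$\tilde X_k=X_k+G_k,\qquad \tilde X_c=X_c-s_1G_1-s_2G_2 .$$
All three have power at most $1+\varepsilon$. The power of $Y_k-d_kX_k$ is at most $4\Lambda+\sigma_k^2\le\varepsilon t|d_k|^2$. Hence
$$h(Y_k)\le I(X_k;\tilde X_k)+h(Y_k-d_k\tilde X_k)\le h(\tilde X_k)+n\log\big(|d_k|^2(1+\varepsilon)\big).$$
The pair $(s_j\tilde X_j+\tilde X_c+Z_k,\ \tilde X_k)$ is a function of $(Y_k,X_k,G_k)$. So its mutual information with $\tilde X_j$ is at most $I(X_j;Y_k,X_k)$.

Scale the triple by $(1+\varepsilon)^{-1/2}$ and call the result $(\hat X_1,\hat X_2,\hat X_c)$. This restores unit powers and cannot increase that mutual information. Inequality (10), with $(Y_k,X_k)$ in place of $C_j$, holds for every code and gives
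$$R_k\le\Gamma_k/n+2\log(1+\varepsilon)+o(1),\tag{22}$$
$$\Gamma_k=h(\hat X_k)-I(\hat X_j;\,s_j\hat X_j+\hat X_c+Z_k,\,\hat X_k)+n\log\frac{|d_k|^2}{\pi e\sigma_k^2}.$$
For the Gaussian input (2), $\Gamma_k/n=\Phi_k(\omega)$.

**Gaussian inputs maximize the $\Gamma_k$.** We use the doubling argument, as in [19]. Rotate the source inputs so that $s_1,s_2\ge0$, and separate real and imaginary parts.

Fix positive weights $\mu_k$ and $\lambda_1,\lambda_2,\lambda_c$. For $\mathbb R^m$-valued triples with $X_1,X_2$ independent, define
$$J_m=\sum_k\mu_k\big[h(X_k)-I(X_j;O_k,X_k)\big]-\sum_{i\in\{1,2,c\}}\lambda_i\mathbb E\|X_i\|^2,$$
where $O_k=s_jX_j+X_c+Z_k$. Let $J^*=\sup J_1$.

Entropy grows at most logarithmically in the second moment. So $J^*<\infty$, and maximizing sequences have bounded second moments. Along such sequences, weak limits preserve independence, entropy is upper semicontinuous, and mutual information and second moments are lower semicontinuous. A maximizer therefore exists, and it is centered.

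Let $Q_i=(X_1^{i-1},X_2^{i-1})$. Independence of the sources and the chain rule give
$$h(X_k)=\sum_ih(X_{k,i}|Q_i),\qquad I(X_j;O_k,X_k)\ge\sum_iI(X_{j,i};O_{k,i},X_{k,i}|Q_i).$$
Given $Q_i$, the two source symbols are independent. Thus
$$J_m\le J_1(\text{first coordinate})+(m-1)J^*\le mJ^*.\tag{23}$$

Take two independent copies of a maximizer and rotate them by $45^\circ$. The value $J_2=2J^*$ is unchanged. By (23), their normalized sum is again a maximizer. Iterating, the central limit theorem and semicontinuity yield a Gaussian maximizer.

Clipping each $u_k$ to $[-s_k\sqrt{p_k},0]$ increases neither $|u_k|$ nor $|b_k|$. Two independent copies of the maximizer, used as real and imaginary parts, then give a point of $\Omega$.

**Conclusion.** Let $\mathcal G\subset\mathbb R^5$ be the closed convex hull of all vectors consisting of two rates at most $\Phi_1(\omega),\Phi_2(\omega)$ and three powers at least those of $\omega$, for $\omega\in\Omega$. By (23), no functional with positive weights separates the point $(\Gamma_1/n,\Gamma_2/n,1,1,1)$ from $\mathcal G$.

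Any separating functional must have nonnegative weights. Adding a small multiple of the all-ones functional, which is bounded above on $\mathcal G$, would make them positive and keep the separation strict. So the point lies in $\mathcal G$.

It is therefore approached by finite mixtures of points of $\Omega$. A small excess in average power is removed by scaling, since dividing all powers by $1+\epsilon$ lowers each $\Phi_k$ by at most $\log(1+\epsilon)$. Time sharing over such a mixture, together with (21) and (22), gives the gap $g$. ∎
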